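\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\taus}{\tau_{\text{s}}}

\begin{document}

\title{A Short Proof of Smooth Spike Timing in Quadratic Integrate-and-Fire Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact gradient descent in spiking networks works best if spikes neither jump nor vanish in the middle of a trial. Klos and Memmesheimer proved that quadratic integrate-and-fire neurons have this property, by following the dynamics from input to input and examining each way in which two spikes can exchange their order. Here we replace this analysis by one change of variables. It turns the neuron, with all its inputs and resets, into a scalar differential equation with a continuously differentiable right-hand side. The theorem then follows from textbook results, without reference to the order of spikes. The proof covers any number of coinciding spikes and general synaptic kernels, and it extends to recurrent networks.
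\end{abstract}

\maketitle

\paragraph{Introduction.}
Spike-based gradient descent trains a network by differentiating its spike times~\cite{Bohte2002}. The derivatives can be obtained from the implicit function theorem and propagated from one event to the next~\cite{Wunderlich2021,Lee2023,Holberg2024}. Two kinds of events endanger this procedure. A voltage trace may graze the threshold, so that a spike is suddenly created or destroyed. Further, events may exchange their order. Even for transversal crossings, the general theory of discontinuous vector fields then guarantees only piecewise differentiability~\cite{Burden2016}.

Klos and Memmesheimer~\cite{Klos2025} discovered that quadratic integrate-and-fire neurons (QIFs) with exponentially decaying synaptic currents escape both dangers. Their spike times are smooth, which here always means continuously differentiable, and spikes are gained or lost only at the trial end. The proof (Sec.~II of the Supplemental Material of Ref.~\cite{Klos2025}) has five stages. It treats initial conditions, weights and input times at a fixed spike order. It then matches one-sided limits and derivatives when two inputs cross and when an input crosses an output, considering the generic situation of one crossing at a time. We are not aware of another proof. The later studies~\cite{Wan2025,Wenig2026} use QIFs with instantaneous synapses, whose spike times are only piecewise smooth.

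Here we show that the case distinctions can be avoided. They arise because the discontinuous input current appears in the equation for the neuron's phase. We construct a different angle variable, in whose equation the current appears only after two integrations.

\paragraph{Neuron model.}
With time in units of the membrane time constant, a QIF that receives $n$ input spikes obeys
\begin{equation}\label{eq:qif}
\dot V=V(V-1)+I,\quad I(t)=I_0+\sum_{i=1}^{n}w_iK(t-t_i).
\end{equation}
The kernel is $K(x)=e^{-x/\taus}$ for $x\ge0$ and $K(x)=0$ for $x<0$, with arbitrary $\taus>0$. The neuron starts at $V(0)=V_0\in\R$, spikes when $V$ reaches $+\infty$, and continues from $-\infty$. These rules determine the trajectory uniquely, since the continuous phase $\psi$ with $V=\tan\psi$~\cite{Ermentrout1986} satisfies
\begin{equation}\label{eq:psi}
\dot\psi=\sin^2\psi-\sin\psi\cos\psi+I\cos^2\psi,
\end{equation}
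whose right-hand side is Lipschitz in $\psi$.

We collect the parameters in $p=(V_0,I_0,w_1,\dots,w_n,t_1,\dots,t_n)$. The input times $t_i\ge0$ need not be ordered or distinct. An initial synaptic current is an input at time zero, and repeated spikes of one presynaptic neuron are inputs that share a weight. We write $s_k(p)$ for the time of the $k$th output spike and set $s_k(p)=\infty$ if there is none.

\paragraph{Smooth spike timing and spike (dis-)appearance at the trial end.}
The theorem of Ref.~\cite{Klos2025}, which is stated there for $I_0=0$, consists of the following assertions.
\begin{enumerate}
\item[(i)] Each $s_k$ is a continuous function of $p$ with values in $(0,\infty]$. It is smooth wherever it is finite.
\item[(ii)] In a trial of any length $T\le\infty$, the $k$th spike can appear or disappear only at parameters with $s_k(p)=T$. Different spikes never merge.
\item[(iii)] The state $(\psi,I)$ is smooth in $(t,p)$ whenever $t$ is not an input time.
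\end{enumerate}

The idea of our proof is that shifting $V$ by a finite amount, or scaling it by a positive factor, does not change the times at which it is infinite. We use this freedom three times. First we subtract the response $U$ of a leaky integrator to the same input, $\dot U=-U+I$. The remainder $W=V-U$ obeys
\begin{equation}\label{eq:W}
\dot W=W^2+(2U-1)W+U^2 .
\end{equation}
Then we absorb the linear term into a factor $a$ and the last term into a shift $b$. With $W=a(b+Y)$, what is left is $\dot Y=a(b+Y)^2$. The current $I$ has jumps and $U$ has kinks, but $a$ and $b$ arise from a further integration and are smooth. Setting $Y=\tan\theta$ gives
\begin{equation}\label{eq:theta}
\dot\theta=a\,(\sin\theta+b\cos\theta)^2,\qquad\theta(0)=0 .
\end{equation}
Spikes occur when $\cos\theta=0$, and there $\dot\theta=a>0$. They are thus transversal level crossings of a single smooth function. Supplemental Material Sec.~I gives the complete proof.

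\paragraph{Recurrent networks.}
In a network, the output spikes of one neuron are inputs to others, so the spike times solve a fixed-point equation. By (i), this equation is smooth even when spikes coincide. By causality, its Jacobian is triangular. Assertions (i)--(iii) therefore hold in every finite network of QIFs (Supplemental Material Sec.~II).

\paragraph{Discussion.}
We have derived the theorem of Klos and Memmesheimer from one substitution and one application each of three standard tools: differentiation under the integral sign, smooth dependence of solutions on parameters, and the implicit function theorem.

The ingredients of the substitution are classical. Time-dependent affine maps are standard transformations of Riccati equations~\cite{Carinena1999}. Subtracting a primitive of a rough coefficient is the Riccati form of the quasi-derivative regularization of Sturm--Liouville operators~\cite{Savchuk2003}. Counting oscillations with an angle goes back to Pr\"ufer~\cite{Pruefer1926}. Applying the implicit function theorem at a transversal phase crossing is also the first stage of the original proof~\cite{Klos2025}, and the causal structure of the equations for network spike times was exploited in Ref.~\cite{Lee2023}. Our contribution is to combine the affine maps so that the equation becomes smooth in the input times, which makes the remaining stages unnecessary.

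For (i) and (ii), the proof uses only that $K$ vanishes for $x<0$ and is continuous on $[0,\infty)$. It thus covers synapses with a continuous current rise, as anticipated in Ref.~\cite{Klos2025}. It does rely on the quadratic nonlinearity, and it does not apply to instantaneous synapses, for which $U$ itself jumps. The pseudospikes of Ref.~\cite{Klos2025} are a separate construction that builds on (i)--(iii), and we have not revisited them.

\onecolumngrid
\bigskip
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\section{Smooth spike timing and spike (dis-)appearance in a single QIF}

\subsection{Proof overview}

Section~\ref{sec:angle} defines $U,a,b,\theta$ and shows that $\theta$ is smooth. Section~\ref{sec:voltage} verifies that these functions reproduce the neuron's voltage. Section~\ref{sec:spikes} reads off (i)--(iii). Besides dominated convergence, we use two textbook theorems.
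\begin{enumerate}
\item[(A)] If $f(t,\theta,p)$ is smooth, then $\dot\theta=f(t,\theta,p)$, $\theta(0)=0$, has a unique maximal solution. It is smooth in $(t,p)$ on its open domain of existence (Ref.~\cite{Hartman2002}, Chap.~V, Thm.~3.1).
\item[(B)] If $G(x,p)$ is smooth near a zero at which $\partial G/\partial x$ is invertible, then the nearby zeros form the graph of a smooth function $x(p)$ (Ref.~\cite{Rudin1976}, Thm.~9.28).
\end{enumerate}
We define $U,a,b,\theta$ for all $t\in\R$ and $p\in\R^{2n+2}$, so that $t=0$ and $t_i=0$ are not boundary cases.

\subsection{Smooth dependence of the angle on time and parameters}\label{sec:angle}

Let $\kappa(x)=\int_0^xe^{y-x}K(y)\,dy$. This function vanishes for $x\le0$, is locally Lipschitz, and is smooth for $x\ne0$, where $\kappa'=-\kappa+K$. We set
\begin{gather}
U(t,p)=V_0e^{-t}+I_0(1-e^{-t})+\sum_{i=1}^n w_i\,\kappa(t-t_i),\\
a(t,p)=\exp\int_0^t\bigl(2U(r,p)-1\bigr)\,dr,\qquad
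b(t,p)=\int_0^t\frac{U(r,p)^2}{a(r,p)}\,dr .
\end{gather}
Then $U$ is locally Lipschitz in $(t,p)$ and smooth off the hyperplanes $t=t_i$.

If any function $F(t,p)$ has these two properties, its integral $J(t,p)=\int_0^tF(r,p)\,dr$ is smooth everywhere. Indeed, $\partial_tJ=F$ is continuous. For a given $p$, the gradient $\nabla_pF$ exists and is continuous at $(r,p)$ for all $r$ except the finitely many values $t_i$. This gradient and the difference quotients of $F$ are bounded on compact sets by a Lipschitz constant. Dominated convergence therefore shows first that
\begin{equation}
\nabla_pJ(t,p)=\int_0^t\nabla_pF(r,p)\,dr ,
\end{equation}
and then that this expression is continuous in $(t,p)$. All partial derivatives of $J$ are thus continuous.

Taking $F=2U-1$ shows that $a$ is smooth, and it is positive. Taking $F=U^2/a$ then shows that $b$ is smooth. Hence the right-hand side of Eq.~\eqref{eq:theta} is smooth in $(t,\theta,p)$. It lies between $0$ and $a(1+b^2)$, so the solution cannot diverge in finite time. By (A), $\theta(t,p)$ exists and is smooth for all $(t,p)$.

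\subsection{Recovering the voltage}\label{sec:voltage}

For parameters with all $t_i\ge0$, we claim that the neuron's voltage is
\begin{equation}\label{eq:V}
V=U+W,\qquad W=a\,(b+\tan\theta).
\end{equation}
The initial value is correct, because $(U,a,b,\theta)=(V_0,1,0,0)$ at $t=0$. Where $\cos\theta\ne0$, the relations $\dot a=(2U-1)a$, $a\dot b=U^2$ and $a\dot\theta/\cos^2\theta=W^2$ give Eq.~\eqref{eq:W}. Away from the input times we also have $\dot U=-U+I$, so
\begin{equation}
\dot V=(U+W)^2-(U+W)+I=V(V-1)+I .
\end{equation}
Finally, $\theta$ is nondecreasing, and $\dot\theta=a>0$ at each of the levels $\theta_k=(k-\tfrac12)\pi$, $k=1,2,\dots$. Each level is therefore reached at most once and is then crossed upwards. Exactly at these crossings, the expression~\eqref{eq:V} diverges to $+\infty$ and returns from $-\infty$. Between them it is continuous. It thus obeys all rules of the model, which proves the claim.

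\subsection{Spike times and states}\label{sec:spikes}

We have found that $s_k(p)$ is the unique solution $t>0$ of $\theta(t,p)=\theta_k$, or $\infty$ if there is none. (This also extends $s_k$ to all $p\in\R^{2n+2}$.) For every $t\ge0$, the sets
\begin{equation}
\{p:s_k(p)<t\}=\{p:\theta(t,p)>\theta_k\},\qquad
\{p:s_k(p)>t\}=\{p:\theta(t,p)<\theta_k\}
\end{equation}
are open, so $s_k$ is continuous as a map into $(0,\infty]$. Where $s_k$ is finite, (B) applies to $\theta-\theta_k$ and shows that $s_k$ is smooth, with
\begin{equation}
\nabla s_k(p)=-\frac{\nabla_p\theta(t,p)}{a(t,p)}\bigg|_{t=s_k(p)} .
\end{equation}
This proves (i).

If $s_k(p)\ne T$, continuity keeps $s_k$ on the same side of $T$ for all nearby parameters. The $k$th spike can thus be gained or lost only where $s_k(p)=T$, and its time tends to $T$ as the parameters approach such a point. This holds for $T=\infty$ as well. Different spikes cannot merge, because they belong to different levels $\theta_k$. This proves (ii).

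By Eq.~\eqref{eq:V}, $\psi$ is, modulo $\pi$, the polar angle of the vector $\bigl(\cos\theta,\;(U+ab)\cos\theta+a\sin\theta\bigr)$. This vector never vanishes, since $a>0$. Like $I$, it is smooth in $(t,p)$ off the hyperplanes $t=t_i$. This proves (iii) and completes the proof of the theorem.

We add two remarks. An infinite input train without accumulation points needs no further argument, since only finitely many inputs precede any given time. Further, as noted in Ref.~\cite{Klos2025} for a single input, raising a weight cannot delay a spike. The right-hand side of Eq.~\eqref{eq:psi} is nondecreasing in $I$, so this is the comparison principle for scalar equations. With growing weights, spikes thus enter at the trial end and move to earlier times.

\section{Extension to recurrent networks}

Consider $N$ QIFs with external inputs as above. In addition, a spike of neuron $l$ at time $s$ adds $w_{jl}K(t-s)$ to the current of neuron $j$. The weights $w_{jl}$ are arbitrary, and $p$ now comprises them together with the parameters of all neurons.

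\subsection{Existence and uniqueness of the dynamics}

A spike changes the currents of its targets additively and causes no jump in their voltages. Simultaneous spikes therefore create no ambiguity, and the trajectory is determined uniquely from one spike to the next. It remains to exclude that spikes accumulate. Fix $p$ and $T<\infty$. If the network has fired $m$ spikes by some time $t\le T$, all currents on $[0,t]$ are at most $M=C(1+m)$, where $C>0$ depends only on $p$ and $T$. Since $\dot V\le(V-\tfrac12)^2+M$, a neuron needs at least the time $\pi/\sqrt M$ to travel from $-\infty$ to $+\infty$. Hence
\begin{equation}
m\le N\Bigl(1+\frac{T}{\pi}\sqrt{C(1+m)}\Bigr),
\end{equation}
which bounds $m$ independently of $t$.

\subsection{Smooth dependence of the network spike times}

Fix $p^*$ and a finite $T>0$ that is not a spike time. List the times of all network spikes before $T$ as $x_1^*\le\dots\le x_m^*$, where entry $\alpha$ is the $k_\alpha$th spike of neuron $j_\alpha$. For $x$ near $x^*$, cut the recurrent connections and instead give each neuron $j$ prescribed inputs of weights $w_{jj_\beta}$ at the times $x_\beta$, $\beta=1,\dots,m$. Let $S_\alpha(x,p)$ be the time of the $k_\alpha$th spike of neuron $j_\alpha$ in this driven system. Then $S(x^*,p^*)=x^*$, and $S$ is smooth near $(x^*,p^*)$ by (i).

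For $\beta\ge\alpha$, increasing $x_\beta$ from $x_\beta^*$ leaves all currents before $x_\alpha^*$ unchanged, and hence also $S_\alpha$. As $S$ is differentiable, $\partial S_\alpha/\partial x_\beta=0$ at $(x^*,p^*)$. The Jacobian of $x-S(x,p)$ with respect to $x$ is therefore triangular with unit diagonal. By (B), there is a smooth function $x(p)$ with $x(p^*)=x^*$ and $S(x(p),p)=x(p)$.

For $p$ near $p^*$, the times $x_\alpha(p)$ stay in $(0,T)$. By the continuity in (i), the first unlisted spike of each driven neuron stays beyond $T$. On $[0,T]$, the driven neurons thus emit exactly the spikes that were prescribed as their inputs. By uniqueness, they follow the trajectory of the network.

Since $T$ can be arbitrarily large, every spike time that is finite at $p^*$ is smooth near $p^*$, and every spike time that is infinite at $p^*$ tends to infinity as $p\to p^*$. This is (i) for the network. Assertion (ii) follows for each neuron as before. Assertion (iii) follows from the chain rule, at all times at which no external or recurrent spike arrives.

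\end{document}
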